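# The Choice of Divergence Sets the Rate of Relaxed Synthetic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** SCM-relaxation searches the simplex for weights that nearly solve the normal equations and selects those closest to equal weights. We ask whether the measure of closeness affects the rate of convergence. Index the Cressie–Read divergences by $\alpha$, so that $\alpha=-1,0,1$ give the quadratic, entropy and empirical likelihood objectives. In a factor model with latent groups and $T$ pre-treatment periods, the mean squared distance to the oracle counterfactual is $O(\log T/T)$ for $-1\le\alpha\le0$. For $0<\alpha<2$ the attainable order is $(T\log T)^{-2/(2+\alpha)}$, and for an open set of loadings with one irrelevant group, no tuning parameter does better, even one chosen with hindsight. Empirical likelihood thus converges at $T^{-2/3}$, up to logarithms, in a correctly specified model. The cause is that its weights condense on a few donors. We find the number of these donors, the limit law of their weights, and the exact constants in the loss. A correction to the diagonal of the Gram matrix removes the condensation.

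## 1 Introduction

The synthetic control method (SCM) predicts the untreated outcome of a treated unit by a convex combination of donors (Abadie, Diamond and Hainmueller, 2010). With many donors, the fitted combination tends to chase noise. Liao, Shi and Zheng (2025, henceforth LSZ) respond with *SCM-relaxation*. It requires the normal equations to hold up to a tolerance $\eta$, and minimizes a divergence from equal weights subject to that requirement.

LSZ study the quadratic, entropy and empirical likelihood (EL) objectives, and show that each matches the oracle risk up to $o_p(1)$. For the last two, they assume that the estimated weights stay in a suitable interval, typically of order $1/J$ with $J$ donors. Their numerical results suggest that EL behaves differently. Its weight error is 1.4 to 2.5 times that of the quadratic objective in their Table 2, and it places 42.5% of the weight on one country in their application. They attribute the gap in the simulations to uneven curvature and to the inability of EL to produce zero weights.

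This leaves a question open. *Does every divergence diversify the weights, and if not, does the choice affect only a constant or the rate itself?*

We show that it affects the rate. The table reports the mean squared distance between the fitted and oracle counterfactuals under the best tuning.

| Objective | Index | Loss |
|---|---|---|
| Quadratic through entropy | $-1\le\alpha\le0$ | $O(\log T/T)$ |
| Hellinger | $\alpha=1/2$ | $\asymp(T\log T)^{-4/5}$ |
| Empirical likelihood | $\alpha=1$ | $\asymp(T\log T)^{-2/3}$ |
| General | $0<\alpha<2$ | $\asymp(T\log T)^{-2/(2+\alpha)}$ |
| Neyman's $\chi^2$ and beyond | $\alpha\ge2$ | $T^{-1/2+o(1)}$ |

The upper bounds hold uniformly over the convex hull of the donor loadings (Theorem 1). The lower bounds hold for all $\eta$ simultaneously when some group has zero oracle weight (Theorem 3). For $\alpha<2$ they need a linear condition on the loadings, which we show is also necessary when $\alpha<1$ and $J\ge T$. Under deterministic tuning, Theorem 2 gives the exact constants, and Corollary 1 shows that the slow rate is the worst case for generic loadings.

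The mechanism is particular to this estimator. Each donor is the instrument in its own moment inequality, so raising its weight moves that inequality through its own idiosyncratic variance. The optimizer can therefore loosen the tightest inequalities by overweighting the donors they belong to. Divergences with $\alpha>0$ charge little for a large weight and pay heavily for moving a small weight away from zero. They overweight about $\eta^{-\alpha}$ donors, by about $(T\log J)^{-1/2}$ each, in order to shift more mass to irrelevant groups. The loss is then of order $\eta^2+\eta^{-\alpha}/(T\log J)$. Theorem 4 confirms this account: subtracting the idiosyncratic variance from the diagonal of the Gram matrix makes all weights $O(1/J)$.

Our paper connects with three lines of work. The first is relaxation and approximate balancing (Shi, 2016; Wang and Zubizarreta, 2020; Shi, Su and Xie, 2025). The closest results are those of LSZ and of Shi and Wang (2025), who treat the quadratic objective without the simplex. Those two papers give upper bounds. Neither gives a lower bound or separates the divergences by rate.

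The second is generalized empirical likelihood. Its members are first-order equivalent under correct specification (Newey and Smith, 2004). Schennach (2007) shows that EL can lose root-$n$ convergence under misspecification with unbounded moment functions. Here the model is correctly specified, and the leading term in Theorem 2 comes from the diagonal of the Gram matrix.

The third concerns the geometry of divergences. Minimizing a functional of linear growth, such as Burg's entropy, can leave a singular part (Borwein and Lewis, 1993; Csiszár and Matúš, 2012). Agniel et al. (2026) note that barrier divergences become ill-conditioned near the boundary of a moment polytope. Both features appear here, and together they determine a statistical rate.

**Organization.** Section 2 describes the model and the estimators. Section 3 contains the rates and limit laws. Section 4 presents the correction, and Section 5 concludes. The appendix contains all proofs.

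## 2 Setup

Write $[n]=\{1,\dots,n\}$, $t_+=\max(t,0)$ and $t^-=\max(-t,0)$. The unit simplex in $\mathbb R^n$ is $\Delta_n$, the $k$-th unit vector is $e_k$, and $\|\cdot\|$ is the Euclidean or spectral norm. The largest absolute entry of a matrix is $\|\cdot\|_{\max}$. We abbreviate "with probability approaching one" as w.p.a.1.

### 2.1 Model

Unit $0$ is treated and units $j\in[J]$ are donors. Over the $T$ pre-treatment periods,
$$
Y=F\Lambda'Z'+U,\qquad y_0=F\lambda_0+u_0 .
$$
Here $Y=(y_1,\dots,y_J)$ and $U=(u_1,\dots,u_J)$ are $T\times J$, and $F$ is the $T\times r$ matrix of factors. The donors fall into unobserved groups $\mathcal G_1,\dots,\mathcal G_K$ of sizes $J_1,\dots,J_K$, with $J\times K$ membership matrix $Z$. Row $k$ of $\Lambda$ is the loading of group $k$.

The treated unit lies in the convex hull: $\lambda_0=\Lambda'\pi$ for some $\pi\in\Delta_K$. The oracle weights are $w_j^*=\pi_k/J_k$ for $j\in\mathcal G_k$.

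Let $\Omega$ be the second moment of the factors, let $\sigma^2$ be the variance of the donor errors, and put $G=\Lambda\Omega\Lambda'$. The loss of $w\in\Delta_J$ is
$$
L(w)=x'Gx+\sigma^2\|w-w^*\|^2,\qquad x=Z'w-\pi. \tag{1}
$$
This is the mean squared distance between the fitted and oracle counterfactuals in a new period, the population version of the main criterion in LSZ's simulations. The excess prediction risk over $w^*$ equals $L(w)+2\sigma^2\sum_k\pi_kx_k/J_k=L(w)+O(\sqrt{L(w)}/J)$, so our rates apply to it as well.

### 2.2 SCM-relaxation

Let $\hat\Sigma=Y'Y/T$ and $m(w)=\hat\Sigma w-Y'y_0/T$. The estimator is
$$
\hat w=\hat w_\alpha(\eta)=\arg\min_{w\in S_\eta}\sum_{j\in[J]}g_\alpha(Jw_j),\qquad S_\eta=\{w\in\Delta_J:\|m(w)\|_\infty\le\eta\}. \tag{2}
$$
The objectives are those of Cressie and Read (1984):
$$
g_0(v)=v\log v,\qquad g_1(v)=-\log v,\qquad g_\alpha(v)=\frac{v^{1-\alpha}-1}{\alpha(\alpha-1)}\quad\text{otherwise}.
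$$
Thus $g_\alpha''(v)=v^{-\alpha-1}$, and LSZ's index $\gamma$ is $-\alpha$. The factor $J$ in (2) does not change the minimizer.

We call $\eta>0$ *admissible* if $S_\eta$ contains a strictly positive vector. Every $\eta$ above the feasibility threshold is admissible, and the solution of (2) is then unique.

## 3 Asymptotic Theory

### 3.1 Conditions

The following two assumptions are maintained throughout, with $T\to\infty$.

**Assumption 1 (Groups and loadings).** $K\ge2$, $r$ and $\Lambda$ are fixed, the rows of $\Lambda$ are affinely independent, and $J_k/J\to p_k>0$. For some $\kappa>0$, $T^{1/2+\kappa}\le J\le T^{1/\kappa}$.

**Assumption 2 (Factors and errors).**

(a) $\|F'F/T-\Omega\|=O_p(T^{-1/2})$, where $\Omega$ is positive definite.

(b) The entries of $U$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, and $U$ is independent of $(F,u_0)$.

(c) $\|u_0\|^2/T\to_p\sigma_0^2>0$ and $\|F'u_0\|/T=O_p(T^{-1/2})$.

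Affine independence makes $\pi$ unique, so all divergences have the same oracle. The factors and the treated unit's errors may be serially dependent. Assumption 1 implies $\log J\asymp\log T$. Define
$$
\phi=\sqrt{\frac{\log J}{T}},\qquad \eta_0=\sqrt2\,\sigma\sigma_0\,\phi .
$$
To first order, $\eta_0$ is the smallest tolerance at which $w^*$ is feasible. Positive constants $c,C$ may change from line to line and never depend on $T$ or $\eta$. In Theorems 1 and 4 they do not depend on $\pi$.

### 3.2 Upper Bounds

**Theorem 1 (Attainable rates).** *Fix $\alpha\ge-1$ and $\varepsilon_0>0$. W.p.a.1, the following hold simultaneously for all $\pi\in\Delta_K$ and $\eta\in[(1+\varepsilon_0)\eta_0,1]$.*

*(i) $\eta$ is admissible and $L(\hat w)\le C\eta$.*

*(ii) If $\alpha\le0$, then $L(\hat w)\le C\eta^2$.*

*(iii) If $\alpha>0$ and $M:=(\min_k\pi_k+\eta)^{-\alpha}$ satisfies $M\phi\log J\le1$, then*
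$$
L(\hat w)\le C\Big(\eta^2+\frac{M}{T\log J}\Big).
$$

With $\eta=2\eta_0$, part (ii) gives the benchmark $\log J/T$, and part (i) gives $\phi$ for every divergence. For $0<\alpha<2$, the choice $\eta=(T\log J)^{-1/(2+\alpha)}$ meets the condition of part (iii) and gives $(T\log J)^{-2/(2+\alpha)}$ uniformly in $\pi$. No restriction on the range of the estimated weights is assumed.

### 3.3 Condensation of the Weights

We next identify the two terms in part (iii). Let $\alpha>0$, and let $\eta$ be deterministic with
$$
\phi/\eta\to0,\qquad \eta\log J\to0. \tag{3}
$$
The limit is described by a $K$-dimensional system in $(x,Q)$:
$$
\mathbf 1'x=0,\qquad \|Gx\|_\infty\le1,\qquad Q'Gx=\|Q\|_1,\qquad a-GQ\in\operatorname{span}(\mathbf 1). \tag{4}
$$
The vector $a$ depends on the position of the treated unit.

- *Interior case.* $\pi=\bar\pi$ is fixed and strictly positive, and $a_k=(p_k/\bar\pi_k)^\alpha$.
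- *Boundary case.* There are a nonempty set $\mathcal N\subsetneq[K]$ and fixed $d_k\ge0$ such that $\pi_k=\eta d_k$ for $k\in\mathcal N$. Moreover $\pi\to\bar\pi$, with $\bar\pi_k>0$ for $k\notin\mathcal N$. For $k\in\mathcal N$ we require $d_k+x_k>0$ and set $a_k=\{p_k/(d_k+x_k)\}^\alpha$. For $k\notin\mathcal N$, $a_k=0$.

A fixed target with irrelevant groups corresponds to $d=0$. In the interior case, (4) is the optimality system for maximizing $a'x$ under its first two constraints. In the boundary case it is the system for minimizing $\sum_{k\in\mathcal N}p_kg_\alpha((d_k+x_k)/p_k)$ under the same constraints.

**Theorem 2 (Limit of the weights).** *Suppose that (3) holds and that (4) has a unique solution $(x^\circ,Q^\circ)$. Put*
$$
\nu_k=\sigma^2(Q_k^\circ)^-(\bar\pi_k/p_k)^\alpha,\qquad \nu=\sum_k\nu_k .
$$

*(i) In the interior case, suppose that no $\nu_k$ is a positive integer, and let $n^*=\sum_k\lfloor\nu_k\rfloor$. The $n^*$ largest weights, multiplied by $(\sigma/\sigma_0)\sqrt{2T\log J}$, converge jointly in distribution to the ordered values of $n^*$ independent standard exponential variables. The maximum of the remaining weights is $O_p(1/J)$.*

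*(ii) In the boundary case, suppose that $\eta^{-\alpha}\phi\log J\to0$. Then*
$$
L(\hat w)=\{x^{\circ\prime}Gx^\circ+o_p(1)\}\,\eta^2+\{\sigma_0^2\nu+o_p(1)\}\,\frac{\eta^{-\alpha}}{T\log(J\eta^\alpha)} .
$$

**Example 1 (Two groups).** Let $K=2$, $G_{11}>G_{22}$ and $\beta=G_{11}-G_{12}$. Then $|G_{22}-G_{12}|<\beta$. Whenever $a_2>a_1$, system (4) gives $x^\circ=(-1,1)'/\beta$ and $Q^\circ=-(a_2-a_1)e_1/\beta$. For an interior target with $\pi_1>p_1$,
$$
\nu=\frac{\sigma^2}{\beta}\Big\{\Big(\frac{\pi_1/\pi_2}{p_1/p_2}\Big)^{\alpha}-1\Big\}.
$$
For $\pi=(1,0)'$, we get $\nu=\sigma^2\beta^{\alpha-1}(p_2/p_1)^\alpha$.

Take EL with scalar loadings $1$ and $0$, equal group sizes and unit variances. In the interior, $\nu=\pi_1/\pi_2-1$, so condensation begins once $\pi_1>2/3$. At $\pi_1=0.85$, exactly four donors are overweighted. At $\pi_1=1$,
$$
L(\hat w)=\{1+o_p(1)\}\Big(\eta^2+\frac1{\eta T\log(J\eta)}\Big).
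$$

**Remark 1.** If $n^*\ge1$, then $J\|\hat w\|_\infty\to_p\infty$. The interval $[c/J,CK/J]$ that LSZ use to verify their Assumption 5 for EL then fails to contain the weights, even at a fixed interior target. If also $J\ge T\log J$, then $\|\hat w-w^*\|$ is not $o_p(J^{-1/2})$. This does not contradict their Theorem 3. It shows that the assumption cannot be dropped from it.

For generic loadings, some target has $\nu>0$.

**Corollary 1 (Worst case over the hull).** *Suppose that one diagonal entry of $G$ is strictly larger than the others. If $\alpha>0$, (3) holds and $\eta^{-\alpha}\phi\log J\to0$, then w.p.a.1*
$$
\sup_{\pi\in\Delta_K}L(\hat w)\asymp\eta^2+\frac{\eta^{-\alpha}}{T\log J}.
$$

### 3.4 Lower Bounds for Arbitrary Tuning

Cross-validation may select an $\eta$ outside the range of Theorem 2, possibly so small that $w^*$ is infeasible. To cover every selection rule, define
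$$
L_\alpha^*=\inf\{L(\hat w_\alpha(\eta)):\eta\text{ admissible}\},
$$
where the infimum is taken separately for each sample. In this subsection $\pi$ is fixed and $\mathcal N=\{k:\pi_k=0\}$ is nonempty.

**Condition R.** There is $z\in\mathbb R^K$ with $\mathbf 1'z=0$, $z_{\mathcal N}\ge0$, $z_{\mathcal N}\ne0$, $(Gz)_{\mathcal N}=0$ and $Gz\le0$.

In words, mass can be moved to the irrelevant groups without changing their population moments and without raising those of the other groups.

**Theorem 3 (Tuning with hindsight).** *Let $\alpha>0$ and $\varepsilon>0$. W.p.a.1:*

*(i) $L_\alpha^*\ge c\min\{\phi^{2/\alpha},\,T^{-1/2-\varepsilon}\}$.*

*(ii) If $\alpha<2$ and Condition R holds, then $L_\alpha^*\asymp(T\log J)^{-2/(2+\alpha)}$.*

*(iii) If $\alpha<1$, $J\ge T$ and Condition R fails, then $L_\alpha^*\le T^{-1+\varepsilon}$.*

For $\alpha\ge2$, part (i) and Theorem 1(i) give $L_\alpha^*=T^{-1/2+o_p(1)}$ at every boundary target. Such an objective gains no polynomial factor over an arbitrary point of $S_{2\eta_0}$. For $0<\alpha<1$ and $J\ge T$, parts (ii) and (iii) show that Condition R decides whether the slow rate can be avoided. The proof of (iii) takes $\eta$ just above $\eta_0$.

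**Remark 2.** Condition R holds in Example 1 when the irrelevant donors are pure noise. It also holds on an open set of loadings. Take $\Omega=I_2$, loadings $(0,1)$, $(1,1)$, $(1,0)$, and $\mathcal N=\{3\}$. Then $z=(0,-1,1)'$ gives $Gz=(-1,-1,0)'$. After a small perturbation, the independent equations $\mathbf 1'z=0$ and $(Gz)_3=0$ have a nearby solution, and the strict inequalities persist.

## 4 A Diagonal Correction

The idiosyncratic variance can be estimated without knowing the groups:
$$
\hat\sigma^2=\min_{i\ne j\in[J]}\frac{\|y_i-y_j\|^2}{2T}.
$$
Let $\tilde w$ solve (2) with $m(w)$ replaced by $m(w)-\hat\sigma^2w$. The constraints remain linear. This is the compensation device of Rosenbaum and Tsybakov (2013), which was designed for sparse regression with noisy covariates.

**Theorem 4 (No condensation after correction).** *Let $0<\alpha\le1$. There is $C_0$ such that, w.p.a.1, for all $\pi\in\Delta_K$ and $\eta\in[C_0\phi,1]$,*
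$$
\|\tilde w\|_\infty\le C/J,\qquad L(\tilde w)\le C\big(\eta^2+\eta^{-2\alpha}\phi^2/J\big).
$$

When $J\ge T$, corrected EL with $\eta=C_0\phi$ attains $\log J/T$ throughout the hull.

## 5 Conclusion

The divergence in SCM-relaxation is a first-order choice. Objectives from the quadratic to the entropy attain $1/T$ up to a logarithm. Past the entropy, the worst-case exponent falls continuously from $1$ to $1/2$, with EL at $2/3$. Applied work should use $\alpha\le0$ or correct the diagonal.

Our results assume a fixed number of groups and Gaussian homoskedastic donor errors. When $1\le\alpha<2$ and Condition R fails, we bound $L_\alpha^*$ from both sides but do not determine its order.

---

## Appendix A Proof of Main Results

Inequalities below hold on events of probability tending to one. These events involve only $(F,U,u_0)$, so they serve all $\eta$ at once, and all $\pi$ where uniformity is claimed. When $j$ and $k$ appear together, $j\in\mathcal G_k$.

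**Additional notation.** Put
$$
\hat\Omega=F'F/T,\qquad H=U'U/T-\sigma^2I,\qquad \xi_j=u_j'u_0/T,\qquad P=Z(Z'Z)^{-1}Z'.
$$
For $w\in\Delta_J$, let $h=w-w^*$ and $x=Z'h$. Since $Yw-y_0=F\Lambda'x+Uw-u_0$,
$$
m_j(w)=\theta_k+\sigma^2w_j-\xi_j+\rho_j, \tag{A.1}
$$
where $\theta=\Lambda F'(Yw-y_0)/T$ and $\rho=U'F\Lambda'x/T+Hw$. Affine independence gives $x'Gx\ge c\|x\|^2$ and $\|Gx\|_\infty\ge c\|x\|$ whenever $\mathbf 1'x=0$. Also
$$
L(w)=\{1+O(1/J)\}\,x'Gx+\sigma^2\|w-Pw\|^2. \tag{A.2}
$$

Let $\alpha>0$ and let $\eta$ be admissible. Since $g_\alpha'(0+)=-\infty$, the solution is strictly positive. The constraints are linear, so there are multipliers $\mu\in\mathbb R$ and $q\in\mathbb R^J$ with
$$
v_j:=(J\hat w_j)^{-\alpha}=\mu+(\hat\Sigma q)_j,\qquad q_j\,m_j(\hat w)=\eta|q_j|. \tag{A.3}
$$
We write $Q=Z'q$.

### A.1 Technical Lemmas

**Lemma A.1.** *W.p.a.1, uniformly in $\pi\in\Delta_K$ and $w\in\Delta_J$:*

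*(a) $\|\hat\Omega-\Omega\|\le\phi$, $\max_j\|F'u_j\|/T\le C\phi$ and $\max_j|\xi_j|\le(1+o(1))\eta_0$. For $|A|\le2\sqrt T$, $\|H_{AA}\|\le C\phi|A|^{1/2}$. Also $\|\hat\Sigma-ZGZ'-\sigma^2I\|_{\max}\le C\phi$.*

*(b) $\|\theta-Gx\|_\infty\le C\phi\|h\|_1+o(\phi)$ and $\|\rho\|_\infty\le C\phi(\|h\|_1+J^{-1/2})$. If $|A|=n\le\sqrt T$, then $\|\rho_A\|\le C\phi(\sqrt{nL(w)}+1)$.*

*(c) $\|m(w)-ZGx-\sigma^2w\|_\infty\le C\phi$.*

*(d) Let $\eta\in[(1+\varepsilon_0)\eta_0,1]$. Then $w^*\in S_\eta$, and every $w\in S_\eta$ has $\|x\|+\|w\|_\infty\le C\eta$. For a small constant $c_0>0$, the vector $w^\dagger=(1-c_0\eta)w^*+c_0\eta\mathbf 1/J$ satisfies $\|m(w^\dagger)\|_\infty\le(1-c)\eta$.*

*Proof.* (a) Given $(F,u_0)$, the variables $F'u_j$ and $\xi_j$ are Gaussian, and a union bound applies. The singular values of a $T\times n$ standard Gaussian matrix lie in $\sqrt T\pm(\sqrt n+t)$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $t=2\sqrt{n\log J}$ and a union bound over the at most $J^n$ sets of each size $n$. This bounds $H_{AA}$. The case $n=2$ gives $\|H\|_{\max}\le C\phi$, and the bound on $\hat\Sigma$ follows.

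(b) Given $u_j$, the sum of $u_j'u_i/T$ over the donors $i\ne j$ in one group is Gaussian with variance at most $CJ/T$. Hence $\|Hw^*\|_\infty\le C\phi/\sqrt J$. Likewise $\|F'(Uw^*-u_0)\|/T=O_p(T^{-1/2})$ uniformly in $\pi$. The first two bounds follow from these facts and (a).

For the third, sort the entries of $h$ by size into blocks $B_1,B_2,\dots$ of length $n$, as in Candès, Romberg and Tao (2006). Then $\sum_i\|h_{B_i}\|\le\|h\|+\|h\|_1/\sqrt n$. Applying (a) to each $A\cup B_i$ gives $\|(Hh)_A\|\le C\phi(\sqrt n\|h\|+2)$. The other two terms of $\rho_A$ have norms at most $C\phi\sqrt n\|x\|$ and $C\phi\sqrt{n/J}$. Finally, $\|h\|+\|x\|\le C\sqrt{L(w)}$.

(c) This follows from (A.1), (a), (b) and $\|h\|_1\le2$.

(d) At $h=0$, (A.1) gives $\|m(w^*)\|_\infty\le(1+o(1))\eta_0$. The claim about $w^\dagger$ follows because $m$ is affine and bounded on $\Delta_J$. For $w\in S_\eta$, averaging (c) over each group gives $\|Gx\|_\infty\le C\eta$. Then (c) gives $\|w\|_\infty\le C\eta$. ∎

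Let $\xi_{k,1}\ge\xi_{k,2}\ge\cdots$ be the ordered $\xi_j$ in group $k$, and set $D_k(n)=\sum_{i\le n}(\xi_{k,i}-\xi_{k,n+1})^2$.

**Lemma A.2.** *The following hold for $\xi$ and also for $-\xi$.*

*(a) For fixed $n$, $\xi_{k,n}/\eta_0\to_p1$. The vector $\sqrt{2T\log J}\,(\xi_{k,i}-\xi_{k,n+1})_{i\le n}/(\sigma\sigma_0)$ converges in distribution to the ordered values of $n$ independent standard exponentials. The convergence is joint over groups, with independent limits.*

*(b) If $n\to\infty$ is deterministic and $n\le\sqrt T$, then $D_k(n)\,T\log(J/n)/n\to_p\sigma^2\sigma_0^2$, and $\xi_{k,n}-\xi_{k,2n}\ge c(T\log J)^{-1/2}$ w.p.a.1.*

*(c) W.p.a.1, $D_k(n)\le Cn/(T\log J)+C\phi^2$ for all $n\le\sqrt T$.*

*Proof.* Let $\bar\Phi$ be the standard normal tail and $\psi(t)=\bar\Phi^{-1}(e^{-t})$. The derivative $\psi'$ is Mills' ratio at $\psi$. So $\psi$ is concave, $\psi(t)\sim\sqrt{2t}$ and $\psi'(t)\sim(2t)^{-1/2}$.

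Given $u_0$, write $\xi_j=s_T\psi(E_j)$, where the $E_j$ are independent standard exponentials and $s_T=\sigma\|u_0\|/T$. Note that $Ts_T^2\to_p\sigma^2\sigma_0^2$. Let $t_n$ be the $(n+1)$-th largest $E_j$ in the group. For $n\le2\sqrt T$ we have $t_n=\log\{J/(n+1)\}+O_p(1)\asymp\log J$. By lack of memory,
$$
\xi_{k,i}-\xi_{k,n+1}=s_T\{\psi(t_n+X_i)-\psi(t_n)\},\qquad i\le n,
$$
where $X_1\ge\dots\ge X_n$ are ordered independent standard exponentials. The term in braces is at most $X_i\psi'(t_n)$, and is asymptotic to this bound uniformly over bounded $X_i$. This proves (a).

The first claim in (b) follows by truncation and the law of large numbers, since $\mathbb EX^2=2$. For the second, use the display with $2n-1$ in place of $n$. The median of the $X_i$ tends to $\log2$.

For (c), Chebyshev's inequality gives $\Pr(\sum_{i\le n}X_i^2>3n)\le20/n$. Sum this over the values $n=2^l\lceil\log^2J\rceil\le2\sqrt T$, and use that $D_k$ is nondecreasing. ∎

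**Lemma A.3.** *W.p.a.1, the following holds for all $A$ with $|A|\le\sqrt T$, all nonzero $\zeta$ in the column space of $(F,U_A)$, all $t\in\mathbb R$ and all $k$. With $p=\bar\Phi(t/(\sigma\|\zeta\|))$,*
$$
J_kp/4-C\sqrt T\log J\ \le\ \#\{j\in\mathcal G_k:u_j'\zeta\le-t\}\ \le\ 2J_kp+C\sqrt T\log J .
$$

*Proof.* We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). They imply the following for $n\ge2$ i.i.d. points and a class of sets of VC dimension $d$. With probability at least $1-\delta$, for every set in the class, each of its observed and expected counts is at most twice the other plus $C(d\log n+\log(2/\delta))$.

It suffices to consider $|A|=s:=\lfloor\sqrt T\rfloor$. Condition on $(F,U_A)$. The $u_j$ with $j\in\mathcal G_k\setminus A$ remain i.i.d., and there are at least $J_k/2$ of them. The half-spaces in question have VC dimension at most $s+r+1$. Take $\delta=J^{-2s}$ and a union bound over $A$ and $k$. ∎

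The next lemma describes the solution for $\alpha>0$. Up to small errors, it consists of a flat part in each group plus the excesses of the $\xi_j$ over a threshold. All quantities are evaluated at $\hat w$. Define
$$
a=\mu\mathbf 1+GQ,\qquad \ell_k=\eta+\theta_k,\qquad \hat n_k=\frac{\sigma^2}{a_k}\sum_{j\in\mathcal G_k}q_j^-,
$$
and, for a large constant $C_1$,
$$
\varrho=C_1\phi(\eta+M\phi+J^{-1/2})+\frac{\log J}{J},\qquad \omega_j=\sigma^{-2}(\xi_j-\ell_k-\varrho)_+ .
$$

**Lemma A.4.** *Under the conditions of Theorem 1(iii), w.p.a.1:*

*(a) $\|q\|_1\le CM$, $a_k\ge c(\pi_k+\eta)^{-\alpha}$ and $\hat n_k\le CM/a_k$. Moreover $\|\hat w\|_\infty\le C\phi$, $\|h\|_1\le C(\eta+M\phi)$, and*
$$
\big|\pi_k+x_k-(J_k/J)\,a_k^{-1/\alpha}\big|\le CM\phi/a_k .
$$

*(b) $(1-o(1))\,\#\{j\in\mathcal G_k:\xi_j>\ell_k+\varrho\}\le\hat n_k\le(1+o(1))\,\#\{j\in\mathcal G_k:\xi_j\ge\ell_k-\varrho\}$.*

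*(c) $\|\hat w-P\hat w-\omega\|^2\le C\varrho^2\sum_k\hat n_k+C(M/J^2+M^2\phi^2/J)$.*

*Proof.* *Step 1: the multipliers.* By (A.3) and Lemma A.1(d),
$$
v'(\hat w-w^\dagger)=q'\{m(\hat w)-m(w^\dagger)\}\ge c\eta\|q\|_1 .
$$
Let $v_j^\dagger=(Jw_j^\dagger)^{-\alpha}$. This vector is constant within groups and bounded by $CM$. Since $t\mapsto t^{-\alpha}$ is decreasing,
$$
v'(\hat w-w^\dagger)\le v^{\dagger\prime}(\hat w-w^\dagger)\le CM\|Z'(\hat w-w^\dagger)\|_1\le CM\eta .
$$
Hence $\|q\|_1\le CM$. By Lemma A.1(a),
$$
v_j=a_k+\sigma^2q_j+O(M\phi), \tag{A.4}
$$
uniformly in $j$, and $M\phi=o(1)$.

By Markov's inequality, each group contains a donor with both $\hat w_j\le2(\pi_k+x_k)/J_k$ and $|q_j|\le2\|q\|_1/J_k=o(1)$. Applying (A.4) to this donor gives $a_k\ge c(\pi_k+\eta)^{-\alpha}\ge c$. The bound on $\hat n_k$ follows.

*Step 2: the flat part.* Let $B=\{j:\sigma^2q_j<-a_k/2\}$ and $\bar w_j=a_k^{-1/\alpha}/J\le C/J$. Then $|B\cap\mathcal G_k|\le2\hat n_k=o(J)$.

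For $j\notin B$, (A.4) gives $v_j/a_k\ge1/4$. The map $t\mapsto t^{-1/\alpha}$ is bounded and Lipschitz on $[1/4,\infty)$, so
$$
|\hat w_j-\bar w_j|\le\frac CJ\min\Big\{1,\frac{|q_j|+M\phi}{a_k}\Big\},\qquad j\notin B. \tag{A.5}
$$
For $j\in B$, take $i\notin B$ in the same group. Then $m_j(\hat w)=-\eta\le m_i(\hat w)$, and Lemma A.1(c) gives $\hat w_j\le\hat w_i+C\phi\le C\phi$. Summing over the group,
$$
\sum_{j\in\mathcal G_k}|\hat w_j-\bar w_j|\le CM\phi/a_k .
$$
Together with $\|x\|\le C\eta$, this completes (a). By Lemma A.1(b), $\|\rho\|_\infty\le\varrho-(\log J)/J$ if $C_1$ is large.

*Step 3: the threshold.* By (A.1), the lower constraint of donor $j$ reads
$$
\sigma^2\hat w_j\ge\xi_j-\ell_k-\rho_j,\qquad\text{with equality if }q_j<0. \tag{A.6}
$$
If $\xi_j>\ell_k+\varrho$, then $J\hat w_j\ge\sigma^{-2}\log J$, so $v_j=o(1)$. By (A.4),
$$
\sigma^2q_j=-a_k+o(1)\quad\text{whenever }\xi_j>\ell_k+\varrho. \tag{A.7}
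$$
For every $j$, positivity of $v_j$ gives $\sigma^2q_j^-\le a_k+o(1)$. Finally, $q_j<0$ forces $\xi_j\ge\ell_k-\varrho$ by (A.6). These three facts prove (b).

*Step 4: the approximation.* By (A.7), $\omega$ vanishes outside $B$. On $B$, (A.6) gives $|\hat w_j-\omega_j|\le2\varrho/\sigma^2$, and $\bar w_j\le C\varrho$. With (A.5),
$$
\|\hat w-\bar w-\omega\|^2\le C|B|\varrho^2+C(M/J^2+M^2\phi^2/J).
$$
Since $0\le\omega_j\le\hat w_j\le C\phi$, we also have $\|P\omega\|^2\le C\|\omega\|_1^2/J\le CM^2\phi^2/J$. Part (c) follows from the identity $\hat w-P\hat w-\omega=(I-P)(\hat w-\bar w-\omega)-P\omega$. ∎

### A.2 Proof of Theorem 1

*Part (i).* The positive vector $w^\dagger$ is feasible. By Lemma A.1(d) and (A.2),
$$
L(\hat w)\le C\eta^2+\sigma^2\|\hat w-P\hat w\|^2,
$$
and $\|\hat w-P\hat w\|^2\le\|\hat w\|^2\le\|\hat w\|_\infty\le C\eta$.

*Part (ii).* Let $\Psi(w)=J^{-1}\sum_jg_\alpha(Jw_j)$. We start from the basic inequality $\Psi(\hat w)\le\Psi(w^*)$, as LSZ do. The vectors $JP\hat w$ and $Jw^*$ are bounded and differ by at most $C\eta$ in each entry. On bounded sets, $g_\alpha$ has modulus of continuity at most $Ct\log(1/t)$ for small $t$. Hence
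$$
\Psi(\hat w)-\Psi(P\hat w)\le\Psi(w^*)-\Psi(P\hat w)\le C\eta\log J .
$$
Expand $\Psi$ around $P\hat w$, omitting groups with zero total weight. The linear terms cancel within each group. Put $V=CJ\eta$, which bounds $J\hat w_j$ and is at least $T^\kappa$. Since $g_\alpha''$ is nonincreasing,
$$
\Psi(\hat w)-\Psi(P\hat w)\ge J\|\hat w-P\hat w\|^2\int_0^1\frac{(1-t)\,dt}{(C+tV)^{1+\alpha}} .
$$
For $\alpha\le0$ and $C\ge1$, the integral is at least $c(\log V)/V\ge c(\log J)/(J\eta)$. Combining the two displays gives $\|\hat w-P\hat w\|^2\le C\eta^2$.

*Part (iii).* By Lemma A.4(a) and (b), at most $n=\lceil CM\rceil\le\sqrt T$ donors in each group have $\xi_j>\ell_k+\varrho$. Thus $\ell_k+\varrho\ge\xi_{k,n+1}$. By Lemma A.2(c),
$$
\sigma^4\|\omega\|^2\le\sum_kD_k(n)\le C\Big(\frac M{T\log J}+\phi^2\Big).
$$
The remainder in Lemma A.4(c) is at most a constant times
$$
M\phi^2\eta^2+M^3\phi^4+\frac{M\phi^2}J+\frac{M\log^2J}{J^2}+\frac{M^2\phi^2}J. \tag{A.8}
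$$
The first term is at most $\eta^2$. The second is at most $M\phi^2/\log^2J=M/(T\log J)$. The last three are $o(M/(T\log J))$, because $J\ge T^{1/2+\kappa}$ and $M\phi\le1$. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Let $\bar M=1$ in the interior case and $\bar M=\eta^{-\alpha}$ in the boundary case. Then $M\asymp\bar M$ and Lemma A.4 applies. The conditions on $\eta$ give $\varrho=o((T\log J)^{-1/2})$, and (A.8) is $o(\bar M/(T\log J))$.

We first show that
$$
x/\eta\to_px^\circ,\qquad \hat n_k/\bar M\to_p\nu_k. \tag{A.9}
$$
Since $\|\hat w\|_\infty\le C\phi=o(\eta)$, Lemma A.1(c) gives $m_j(\hat w)=(Gx)_k+o(\eta)$. Hence $\|Gx\|_\infty\le(1+o(1))\eta$. Also, $q_j\ne0$ implies $(Gx)_k/\eta=\operatorname{sign}(q_j)+o(1)$. All nonzero multipliers in a group therefore share one sign, and
$$
Q'Gx/\eta=(1+o(1))\|Q\|_1,\qquad \hat n_k=\sigma^2Q_k^-/a_k .
$$
For groups with $\bar\pi_k>0$, Lemma A.4(a) gives $a_k\to(p_k/\bar\pi_k)^\alpha$. Since $Q/\bar M$ is bounded, so are $\mu/\bar M$ and $a/\bar M$. For $k\in\mathcal N$, the same lemma gives $a_k\ge c\bar M$, $\hat n_k\le C$ and
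$$
d_k+x_k/\eta=p_k(a_k/\bar M)^{-1/\alpha}+o(1).
$$
Every limit point of the bounded sequence $(x/\eta,Q/\bar M)$ therefore solves (4). Uniqueness gives (A.9).

*Part (i).* Let $n_k=\lfloor\nu_k\rfloor$. If $\nu_k>0$, then $n_k<\nu_k<n_k+1$, and Lemma A.4(b) gives $|\ell_k-\xi_{k,n_k+1}|\le\varrho$. By Lemma A.2(a), the $n_k$ largest $\xi_j$ in the group exceed $\ell_k+\varrho$ w.p.a.1. For these donors, (A.6) and (A.7) give
$$
\sigma^2\hat w_j=\xi_j-\xi_{k,n_k+1}+O(\varrho),\qquad \sigma^2q_j^-=a_k+o(1).
$$
Every other donor in the group has $\sigma^2q_j^-\le(\nu_k-n_k+o_p(1))a_k$, and this also holds if $\nu_k=0$. For such donors (A.4) gives $v_j\ge c$, that is, $\hat w_j\le C/J$. Lemma A.2(a) now gives the limit law.

*Part (ii).* Fix $\varepsilon>0$ and let $n_\pm=\lfloor(\nu_k\pm\varepsilon)\bar M\rfloor$, using $n_-$ only when $\nu_k>\varepsilon$. By (A.9) and Lemma A.4(b), $\xi_{k,n_++1}\le\ell_k+\varrho$ and $\xi_{k,n_-+1}\ge\ell_k-\varrho$. Hence
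$$
D_k(n_-)^{1/2}-2\varrho\sqrt{n_-}\ \le\ \sigma^2\|\omega_{\mathcal G_k}\|\ \le\ D_k(n_+)^{1/2}.
$$
Apply Lemma A.2(b) and let $\varepsilon\downarrow0$. This gives
$$
\sigma^2\|\omega\|^2=\{\sigma_0^2\nu+o_p(1)\}\frac{\bar M}{T\log(J/\bar M)} .
$$
Since $\log(J/\bar M)\asymp\log J$, Lemma A.4(c) allows us to replace $\omega$ by $\hat w-P\hat w$. Conclude with (A.2) and (A.9). ∎

*Proof of Corollary 1.* The upper bound is Theorem 1(iii). For the lower bound, label the groups so that $G_{11}>G_{kk}$ for $k\ne1$.

Let $u$ minimize $u'Gu$ subject to $\mathbf 1'u=1$, with minimum value $\gamma$. Then $Gu=\gamma\mathbf 1$, and $(e_k-u)'G(e_l-u)=G_{kl}-\gamma$. By the Cauchy–Schwarz inequality, $|G_{k1}-\gamma|<G_{11}-\gamma$ for $k\ne1$. The vector $x^\circ=(u-e_1)/(G_{11}-\gamma)$ therefore satisfies
$$
\mathbf 1'x^\circ=0,\qquad (Gx^\circ)_1=-1,\qquad |(Gx^\circ)_k|<1\quad(k\ne1).
$$
Take $\mathcal N=\{2,\dots,K\}$ and
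$$
Q^\circ=-te_1,\qquad a_k=t(G_{11}-G_{k1}),\qquad d_k=p_ka_k^{-1/\alpha}-x_k^\circ\quad(k\in\mathcal N),
$$
with $t>0$ small enough that $d\ge0$. Then $(x^\circ,Q^\circ)$ solves (4).

The associated objective is strictly convex on $\{\mathbf 1'x=0\}$, so $x^\circ$ is unique. Only one constraint is active, so $Q^\circ$ is unique. Both $x^{\circ\prime}Gx^\circ$ and $\nu=\sigma^2tp_1^{-\alpha}$ are positive, and Theorem 2(ii) applies. ∎

### A.4 Proof of Theorem 3

Call constraint $j$ *active* if $|m_j(w)|=\eta$. The lower bounds rest on two opposing facts. A small loss allows only a few active constraints. With few active constraints, the optimality conditions force substantial weight onto the irrelevant groups. Neither fact needs $w^*$ to be feasible.

**Lemma A.5.** *Let $n\le\sqrt T$ be deterministic with $n/\log^2J\to\infty$. There is $c_1\in(0,1]$ such that, w.p.a.1, for every $\eta>0$, every $w\in S_\eta$ with $L(w)\le c_1n/(T\log J)$ has at most $6Kn$ active constraints.*

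*Proof.* Suppose that $m_j(w)=-\eta$ for at least $3n$ donors in group $k$. Put $\tilde h=\sigma^2h+\rho$. By (A.1), there is a number $\ell$ such that $\tilde h_j\ge\xi_j-\ell$ throughout the group, with equality for those $3n$ donors. Let $\Gamma=\xi_{k,n}-\xi_{k,2n}$. By Lemma A.2(b), $\Gamma\ge c(T\log J)^{-1/2}=c\phi/\log J$.

If $\ell\le\xi_{k,n}-\Gamma/2$, the $n$ donors with the largest $\xi_j$ have $\tilde h_j\ge\Gamma/2$. Otherwise, at least $n$ of the $3n$ donors lie outside the top $2n$, and they have $\tilde h_j\le-\Gamma/2$. In both cases some set $A$ of size $n$ has $\|\tilde h_A\|\ge\sqrt n\,\Gamma/2$.

Since $L(w)\le T^{-1/2}$, Lemma A.1(b) gives $\|\rho_A\|=o(\sqrt n\,\Gamma)$. Thus $L(w)\ge\sigma^2\|h\|^2\ge cn/(T\log J)$, which is a contradiction when $c_1$ is small. For constraints with $m_j(w)=\eta$, apply the same argument to $-\xi$ and $-\tilde h$. ∎

**Lemma A.6.** *Fix $\alpha>0$ and $\varepsilon\in(0,\kappa)$. W.p.a.1, the following holds for every admissible $\eta$ and every $s\in[1,\sqrt T]$. If $L:=L(\hat w)\le T^{-1/2-\varepsilon}$ and at most $s$ constraints are active, then $L^{-\alpha/2}\le C/\phi$. Under Condition R, also $L^{-\alpha/2}\le Cs$.*

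*Proof.* Let $A$ be the support of $q$, so that $|A|\le s$. Put $\zeta=Yq/T$, $\tau=\sigma\|\zeta\|$ and $b=\mu\mathbf 1+\Lambda F'\zeta$. Then (A.3) reads
$$
v_j=b_k+u_j'\zeta>0 .
$$

*Step 1: $\tau\le C/\sqrt{\log J}$, and $0<b_k\le C$ for $k\notin\mathcal N$.* Fix $k\notin\mathcal N$. Since $\|x\|\le C\sqrt L\to0$, the group has total weight at least $\pi_k/2$. Donors with $J\hat w_j<\pi_k/4$ carry at most $\pi_k/4$. Hence the donors in $\mathcal G_k$ with $v_j\le C_2:=(\pi_k/4)^{-\alpha}$ carry at least $\pi_k/4$. Because
$$
\|\hat w\|^2\le C(L+1/J)\le CT^{-1/2-\varepsilon},
$$
the Cauchy–Schwarz inequality shows that there are at least $cT^{1/2+\varepsilon}$ such donors. If $\zeta=0$, the claim follows at once.

Otherwise apply Lemma A.3 twice: once to these donors, and once to the empty set $\{j\in\mathcal G_k:v_j\le0\}$. This gives
$$
\bar\Phi\Big(\frac{b_k}\tau\Big)\le\frac{C\sqrt T\log J}J=:\bar\Phi(z_1),\qquad
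\bar\Phi\Big(\frac{b_k-C_2}\tau\Big)\ge\frac{cT^{1/2+\varepsilon}}J=:\bar\Phi(z_2).
$$
Both probabilities on the right vanish polynomially in $T$, and their ratio is $T^{\varepsilon+o(1)}$. Hence $z_1,z_2\asymp\sqrt{\log J}$ and $z_1^2-z_2^2=(2\varepsilon+o(1))\log T$. It follows that $z_1-z_2\ge c\sqrt{\log J}$. The inequalities
$$
\tau z_1\le b_k\le C_2+\tau z_2
$$
now give both claims.

*Step 2: the size of $q$.* By Lemma A.1(a) and $\phi\sqrt s\to0$,
$$
T\|\zeta\|^2=\|F\Lambda'Q+Uq\|^2/T\ge c(\|\Lambda'Q\|^2+\|q\|^2).
$$
Step 1 therefore yields $\|\Lambda'Q\|+\|q\|\le C/\phi$, and so $\|q\|_1\le C\sqrt s/\phi$. Substituting $\zeta=(F\Lambda'Q+Uq)/T$ and using Lemma A.1(a) again,
$$
b=\mu\mathbf 1+GQ+O(\sqrt s),\qquad u_j'\zeta=\sigma^2q_j+(Hq)_j+O(1). \tag{A.10}
$$
In particular, $|u_j'\zeta|\le C\sqrt s$ for $j\notin A$.

*Step 3: the irrelevant groups.* A group $k\in\mathcal N$ has total weight $x_k\le C\sqrt L$. By Markov's inequality it contains a donor $j\notin A$ with $J\hat w_j\le C\sqrt L$. Hence
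$$
b_k\ge cL^{-\alpha/2}-C\sqrt s,\qquad k\in\mathcal N. \tag{A.11}
$$
By (A.10) and $\|GQ\|\le C/\phi$, any two entries of $b$ differ by at most $C/\phi$. Comparing with a group outside $\mathcal N$ proves $L^{-\alpha/2}\le C/\phi$.

*Step 4: Condition R.* Let $A^-$ be the set of donors with $q_j<0$ in groups outside $\mathcal N$. For $j\in A^-$, positivity of $v_j$, Step 1 and (A.10) give $\sigma^2q_j^-\le C+|(Hq)_j|$. Therefore
$$
\sigma^2\sum_{j\in A^-}q_j^-\le Cs+\sqrt s\,\|H_{AA}\|\,\|q\|\le Cs .
$$
Take $z$ from Condition R. Since $\mathbf 1'z=0$, $(Gz)_{\mathcal N}=0$ and $Gz\le0$,
$$
z'b=z'GQ+O(\sqrt s)\le C\sum_{j\in A^-}q_j^-+C\sqrt s\le Cs .
$$
On the other hand, (A.11) and Step 1 give $z'b\ge cL^{-\alpha/2}-C\sqrt s$. Hence $L^{-\alpha/2}\le Cs$. ∎

*Proof of Theorem 3(i).* We may assume $\varepsilon<\kappa$. Take $n=\lfloor\sqrt T/(6K)\rfloor$. If $L\le T^{-1/2-\varepsilon}$, Lemma A.5 shows that at most $\sqrt T$ constraints are active. Lemma A.6 then gives $L\ge c\phi^{2/\alpha}$. ∎

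*Proof of Theorem 3(ii).* The upper bound is Theorem 1(iii). For the lower bound, put $\delta=(T\log J)^{-1/(2+\alpha)}$ and $n=\lceil\delta^{-\alpha}\rceil$, so that $n/(T\log J)\ge\delta^2$. Since $\alpha<2$, we have $6Kn\le\sqrt T$ for large $T$, and $\delta^2\le T^{-1/2-\varepsilon}$ for a small $\varepsilon>0$.

If $L\le c_1\delta^2$, Lemma A.5 gives at most $6Kn$ active constraints. Lemma A.6 then gives $L^{-\alpha/2}\le C\delta^{-\alpha}$. So $L\ge c\delta^2$ for every admissible $\eta$. ∎

*Proof of Theorem 3(iii).* Take $\eta=(1+\delta)\eta_0$ for a small fixed $\delta>0$. Constants written $C_*$ do not depend on $\delta$. Since $\alpha<1$, Lemma A.4 applies, with $\|h\|_1=o(1)$ and $\varrho=o(\phi)$. Put $\bar x=x/\eta_0$. By Lemma A.1(b),
$$
m_j(\hat w)=\eta_0(G\bar x)_k+\sigma^2\hat w_j-\xi_j+o(\phi),\qquad \ell_k/\eta_0=1+\delta+(G\bar x)_k+o(1).
$$
Lemmas A.1(a), A.2(a) and A.4 give three facts.

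1. For every $k$, $(G\bar x)_k\le2\delta$. This is the upper constraint of the donor with the smallest $\xi_j$.
2. If $q_j>0$ for some $j\in\mathcal G_k$, then $(G\bar x)_k\ge0$. Indeed, $m_j(\hat w)=\eta$ and $\hat w_j\le C/J$.
3. If $\hat n_k\le C$, then $(G\bar x)_k\ge-2\delta$, because Lemma A.4(b) gives $\ell_k\ge(1-o(1))\eta_0$. This applies to every $k\in\mathcal N$.

Let $\mathcal U$ consist of $\mathcal N$ and the groups in fact 2. The vector $\bar x$ violates the constraints of the cone
$$
\{z:\ \mathbf 1'z=0,\ z_{\mathcal N}\ge0,\ Gz\le0,\ (Gz)_{\mathcal U}=0\}
$$
by at most $2\delta$. Hoffman's (1952) bound states that the distance to a nonempty polyhedron is at most a constant, depending only on the constraint matrix, times the largest violation. There are finitely many possible $\mathcal U$. So some $z$ in the cone has $\|\bar x-z\|\le C_*\delta$. Since Condition R fails, $z_{\mathcal N}=0$.

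Suppose $z\ne0$. The $a_k$ with $k\notin\mathcal N$ are bounded by Lemma A.4(a), and $Q_k\le0$ outside $\mathcal U$. Hence
$$
\sum_{k\notin\mathcal U}|(Gz)_k|\,|Q_k|=z'GQ=z'a\le C\|z\| .
$$
The group with the largest $|(Gz)_k|$ lies outside $\mathcal U$ and has $|(Gz)_k|\ge\|z\|/C_*$. So $|Q_k|\le C$ and $\hat n_k\le C$. Fact 3 then gives $|(Gz)_k|\le C_*\delta$. Whether or not $z=0$, we conclude that $\|\bar x\|\le C_*\delta$.

Consequently $\ell_k-\varrho\ge(1-C_*\delta)\eta_0$ for all $k$. By the Gaussian tail bound and Markov's inequality, at most $J^{3C_*\delta}$ of the $\xi_j$ reach this level w.p.a.1. Now use Lemma A.4(b) and (c), together with $\omega_j\le C\phi$ and $M^2\le CT\le CJ$. They give $L(\hat w)\le C\phi^2J^{3C_*\delta}$. This is below $T^{-1+\varepsilon}$ when $\delta$ is small. ∎

### A.5 Proof of Theorem 4

For $i\ne j$ in groups $l$ and $k$, Lemma A.1(a) gives
$$
\|y_i-y_j\|^2/(2T)=\sigma^2+\tfrac12(e_l-e_k)'G(e_l-e_k)+O(\phi)
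$$
uniformly. Hence $|\hat\sigma^2-\sigma^2|\le C\phi$. It follows that
$$
\|\hat\Sigma-\hat\sigma^2I-ZGZ'\|_{\max}\le C\phi,\qquad \|m(w)-\hat\sigma^2w-ZGx\|_\infty\le C\phi .
$$
Every feasible point thus has $\|x\|\le C\eta$. If $c_0$ is small and $C_0$ is large, the corrected moments at $w^\dagger$ are at most $\eta/2$ in absolute value.

The argument in Step 1 of Lemma A.4 now gives $\|q\|_1\le C\eta^{-\alpha}$, with $C$ independent of $C_0$. The optimality condition no longer contains the term $\sigma^2q_j$:
$$
(J\tilde w_j)^{-\alpha}=a_k+O(\eta^{-\alpha}\phi).
$$
Since $\alpha\le1$, the error is at most $C/C_0$. Each group has a donor with $\tilde w_j\le1/J_k$. For large $C_0$ it follows that $(J\tilde w_j)^{-\alpha}\ge c$ for all $j$, which is the bound $\|\tilde w\|_\infty\le C/J$.

The map $t\mapsto t^{-1/\alpha}$ is Lipschitz on $[c,\infty)$, so weights in the same group differ by at most $C\eta^{-\alpha}\phi/J$. Hence $\|\tilde w-P\tilde w\|^2\le C\eta^{-2\alpha}\phi^2/J$, and (A.2) completes the proof. ∎
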